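# Diversification with Irrevocable Decisions: Cover Trees Are Optimal among Deterministic Stable Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that presents diverse items from a growing pool should avoid rearranging what its users have already seen. The *incremental cover tree* (ICT) can meet this requirement. Under insertions, its levels define a ranking in which old items never change their relative order, and every prefix has at least $1/8$ of the optimal max-min diversity. The factor 8 is known to be tight for this particular method, whereas an offline ranking achieves 2. We ask whether the loss is due to the cover tree or to the ban on reordering.

We first prove that no deterministic ranking that preserves the order of old items has a factor below 8, even in tree metrics and with unlimited computation. We then fix the number $k$ of selected items and require only that a discarded item never returns. For insertion-only streams in any metric space, we give a deterministic algorithm that stores $k$ points and has factor $3+\sqrt5\approx5.24$. We show that this analysis is tight for $k\ge8$, and we prove a lower bound tending to 3, as $k$ grows, for all deterministic algorithms in this model. The same algorithm maintains a $(3+\sqrt5)$-approximate $k$-center solution under insertions with at most one exchange of centers per insertion, which improves the factor 6 of Forster and Skarlatos.

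## 1 Introduction

Search engines, recommender systems and notification services have room for only a few items, and near-duplicates waste that room. A standard remedy is to select items that are far from each other.

**Definition 1** (Max-min diversification). Let $V$ be a finite set in a metric space with distance $d$. For $S\subseteq V$ with $|S|\ge2$, and for $2\le k\le |V|$, let
$$div(S)=\min_{s,s'\in S,\ s\ne s'}d(s,s'),\qquad d_k^*(V)=\max_{S\subseteq V,\ |S|=k}div(S).$$
A set $S$ of size $k$ is an *$\alpha$-approximation* if $div(S)\ge d_k^*(V)/\alpha$.

For a static pool, the greedy max-min (GMM) algorithm orders the points so that every prefix is a 2-approximation [7, 14]. For a changing pool, Drosou and Pitoura [5] proposed to select points from a cover tree [1] and proved the factor 8. Marienwald, Pronobis, Müller and Nakajima [11] showed that 8 is tight for the simplest selection rule, ICT Basic. They also showed that two GMM-based rules, ICT Greedy and ICT Inherit, have the tight factor 6.

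These numbers hide an advantage of the simplest rule. An insertion into a cover tree does not change the level of any old point. If the points are listed by level, with ties broken by arrival time, then a new item is placed somewhere in the list and all other items keep their order. We call such a ranking *stable*. A user may read it to any depth, and two items that were once seen in one order are never seen in the other.

The examples in [11] are built against the cover tree, and leave room for a better stable ranking with a factor anywhere between 2 and 8. Our first result is that no deterministic one exists: **ICT Basic is optimal among all deterministic stable rankings in general metric spaces** (Theorem 1). The lower bound persists when the first $k$ items are compared only with the best set of $f(k)$ items, however fast $f$ grows.

We then study a weaker form of irrevocability. The size $k$ is fixed and the selected items have no prescribed order, but an item that has been rejected or evicted cannot return. Here we give a deterministic algorithm with factor $3+\sqrt5$ (Theorem 2). It stores only the $k$ selected points, yet its guarantee is better than that of ICT Greedy and ICT Inherit, which keep the whole pool. We also prove a lower bound tending to 3 for deterministic algorithms in this model (Theorem 3). The two bounds do not match. Finally, we apply the algorithm to insertion-only $k$-center clustering, where it improves the factor 6 of [6].

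## 2 Background

Distinct points $v_1,v_2,\dots$ arrive one at a time, and $V_t=\{v_1,\dots,v_t\}$. An algorithm learns the metric through the distances between points that have arrived. Unless stated otherwise, algorithms are deterministic and there are no deletions. We write $d(v,S)=\min_{s\in S}d(v,s)$, and say that $S$ *covers $V$ within $R$* if $d(v,S)\le R$ for all $v\in V$.

If fewer than $k$ points cover $V$ within $R$, then among any $k$ points of $V$ two are within $R$ of the same covering point. Hence
$$d_k^*(V)\le 2R. \tag{1}$$

### 2.1 Greedy Max-Min Ordering

Given $n$ points and a starting point $s_1$, GMM repeatedly appends a point that is farthest from those already chosen. Let $s_1,\dots,s_n$ be the resulting order, let $g_1=\infty$, and let $g_j=d(s_j,\{s_1,\dots,s_{j-1}\})$. The greedy choice gives $g_1\ge g_2\ge\dots\ge g_n$ and, for $j\ge2$,
$$div(\{s_1,\dots,s_j\})=g_j,\qquad \{s_1,\dots,s_{j-1}\}\text{ covers all $n$ points within }g_j. \tag{2}$$
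Together, (1) and (2) give the factor 2.

### 2.2 Cover Trees as Stable Rankings

**Definition 2** (Stable ranking). A *stable ranking* maintains a linear order of $V_t$ whose restriction to $V_{t-1}$ is the previous order. Let $T_k$ denote its first $k$ points. The ranking has *approximation factor $\alpha$* if $div(T_k)\ge d_k^*(V_t)/\alpha$ for every stream, every time $t$ and all $2\le k\le t$.

A cover tree with base 2 has nested layers $C_{i+1}\subseteq C_i$. Distinct points of $C_i$ are more than $2^i$ apart, and $C_{i+1}$ covers $C_i$ within $2^{i+1}$. ICT Basic returns $k$ points of the highest layer that has at least $k$ points. Its guarantee holds for any choice of these points, so we may choose them by level and then by arrival time. The known bound then takes the following form.

**Proposition 1** ([5]). *Under insertions, ICT Basic with this choice is a stable ranking with approximation factor 8.*

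For completeness, Appendix A gives the insertion rule and the proof.

Deletions must be excluded for the question to be meaningful. Consider the points $0,\varepsilon,1,1+\varepsilon$ on the line. A good ranking begins with one point from each close pair, and its third point is the partner of one of these two. Deleting the other one leaves $div(T_2)=\varepsilon$, while the optimum is at least $1-\varepsilon$.

### 2.3 Preemptive Selection

**Definition 3** (Preemptive selector). Let $k\ge2$. A *preemptive selector of size $k$* starts with $S_k=V_k$ and, for $t>k$, maintains a set $S_t\subseteq S_{t-1}\cup\{v_t\}$ of size $k$. It has *approximation factor $\alpha$* if $div(S_t)\ge d_k^*(V_t)/\alpha$ for every stream and all $t\ge k$.

Thus a new point is either rejected or exchanged for one selected point. The prefix $T_k$ of a stable ranking is a preemptive selector, so the factor 8 is available here as well.

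The closest earlier algorithms were designed for $k$-center clustering. The doubling algorithm of Charikar, Chekuri, Feder and Motwani [3] has factor 8, and was adapted to diversification in [2]. Forster and Skarlatos [6, Theorem 1.4] obtained the factor 6 for insertion-only $k$-center with one exchange per insertion. They run GMM on the current centers to decide which center to drop, and we borrow this idea. Although their theorem concerns clustering, we regard 6 as the factor to beat for both objectives.

Better factors are known if points outside the solution can be stored and selected later. The factor $2+\varepsilon$ is then achievable for streaming $k$-center [12], for streaming diversification [2, 15], and for fully dynamic diversification with cover trees in doubling metrics [13]. Other related models are selection without any eviction [9], and fully dynamic $k$-center with few changes for all $k$ at once [10]. The lower bounds of [3] concern clusters that can only be merged, and do not address either of our models.

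## 3 Theoretical Analysis

### 3.1 Stable Rankings

A stable ranking need not use levels, nor treat different regions alike, and it may inspect the entire pool before it places a point. None of this improves the worst case.

**Theorem 1.** *Let $0<\alpha<8$ and $k_0\ge2$, and let $f:\mathbb N\to\mathbb N$ satisfy $f(k)\ge k$. For every deterministic stable ranking, there are a finite stream $V$ in a tree metric and an integer $k\ge k_0$ with $f(k)\le|V|$ such that, after the last insertion,*
$$div(T_k)<\frac{d^*_{f(k)}(V)}{\alpha}.$$

We outline the idea here, and give the full proof in Appendix B. Suppose that a ranking violates the theorem, and fix $\gamma$ with $\alpha/2<\gamma<4$. Once the optimum is at least $2\gamma r$, the prefix must have diversity above $r$. A new leaf at distance $r$ from a highly ranked point is therefore forced behind the prefix.

We ask how far, in units of $r$, the tree can be extended from such a point without changing the prefix. Suppose that $F$ units are always possible. We attach a large number of leaves at distance $r$. They lie behind the original prefix, but they make up most of a much longer one, and so they can be extended in turn. When these branches have length $L$, their ends are $2L$ apart. This raises the optimum for the longer prefix, and allows an extension to length $r+FL/\gamma$. By iteration, the reach improves from $F$ to nearly $1/(1-F/\gamma)$. A finite best reach would thus satisfy $F(1-F/\gamma)\ge1$, which is impossible for $\gamma<4$. This last inequality is of the kind that gives the constant 4 in online bidding [4].

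Taking $f(k)=k$ and using Proposition 1, we obtain the answer to our question.

**Corollary 1.** *The best approximation factor of a deterministic stable ranking is exactly 8, both in general metrics and in tree metrics.*

In particular, no deterministic modification of ICT Greedy or ICT Inherit can be a stable ranking and retain the factor 6.

### 3.2 Preemptive Selectors

Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=\varphi+1$ and $2\varphi^2=3+\sqrt5$. Algorithm 1 works in phases. At the start of a phase, the selected points are divided into *anchors*, which survive the phase, and *spares*, which are evicted one by one. Every selected point $s$ rejects arrivals within its own radius $\rho(s)$.

---

**Algorithm 1: Capped GMM**

Let $S$ be the first $k$ points and start a phase.

*Starting a phase:*

1. Run GMM on $S$, beginning with its oldest point, to obtain $s_1,\dots,s_k$ and $g_1,\dots,g_k$. Set $\lambda=g_k=div(S)$.
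2. Every $s_j$ with $g_j>\varphi^2\lambda$ is an anchor, with $\rho(s_j)=\varphi^2\lambda$.
3. Every other $s_j$ is a spare, with $\rho(s_j)=\min\{g_j,\varphi\lambda\}$.

*When a point $v$ arrives:*

4. If $d(v,s)\le\rho(s)$ for some $s\in S$, reject $v$.
5. Otherwise, evict the remaining spare of largest index, and add $v$ as an anchor with $\rho(v)=\varphi^2\lambda$. If no spare remains, start a new phase.

---

The point $s_1$ is always an anchor and $s_k$ is always a spare, so the algorithm is well defined. The difference from [3] and [6] lies in the radii. Those algorithms use one radius for all current centers. Here a point that will soon be evicted has a small radius, so that the points it rejects are not left far from $S$ when it goes.

**Theorem 2.** *Let $k\ge2$. On every insertion-only stream in a metric space, and at every time $t\ge k$, some $k-1$ points of the set $S$ maintained by Algorithm 1 cover $V_t$ within $\varphi^2\,div(S)$. Consequently,*
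$$div(S)\ge\frac{d_k^*(V_t)}{3+\sqrt5}.$$
*Between arrivals, the algorithm stores $k$ points and $O(k)$ numbers. With unit-cost distance evaluations, an arrival takes $O(k)$ time, plus $O(k^2)$ time if it starts a phase.*

The proof is in Appendix C, and its outline is as follows. A phase starts with all earlier points within $\varphi\lambda$ of $S$. The cap in line 3 ensures that points rejected by a spare are no farther away than that. The anchors therefore cover everything within $\varphi\lambda+\varphi^2\lambda=\varphi^3\lambda$. The next phase has a scale above $\varphi^2\lambda$, which restores the starting condition. During the phase, the anchors supply the required cover once all remaining spares have radius $\varphi\lambda$. Before that, the GMM order supplies it.

Since $\lambda$ grows by more than $\varphi^2$ in each phase, $N$ points are processed in total time $O(Nk+k^2\log\Delta)$. Here $\Delta$ is the ratio of the largest to the smallest distance, which the algorithm need not know.

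## 4 Tightness of the Preemptive Bound

For stable rankings, Corollary 1 leaves no gap. For preemptive selectors, we consider both the analysis of Algorithm 1 and the limits of the model. The analysis cannot be improved.

**Proposition 2.** *For every $k\ge8$, there are streams on which the ratio $d_k^*/div(S)$ of Algorithm 1 is arbitrarily close to $3+\sqrt5$.*

An explicit example is given in Appendix D. A different algorithm might do better, but for large $k$ it cannot approach the factor 2 that is available when old points may return.

**Theorem 3.** *Let $m\ge0$ be an integer and let $k\ge2^{m+1}$. In general metrics, every deterministic preemptive selector of size $k$ has approximation factor at least $3-(2/3)^m$, regardless of its memory and running time.*

The proof is in Appendix E. The adversary first makes the selector hold points at mutual distance 1 while the optimum is 2. It then presents points that are close to two selected points at once. A single eviction cannot make room for such a point, so it is lost. The lost points raise the optimum, which allows the next ones to be placed farther out.

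## 5 Application to $k$-Center Clustering

A diverse set is often also used as a set of prototypes, and then every item should be close to one of them. Let $R(S)=\max_{v\in V_t}d(v,S)$. Let $R_k^*$ be the infimum of this radius over all sets of $k$ centers, which may lie anywhere in the metric space.

**Corollary 2.** *For $k\ge2$, on every insertion-only stream and at every time $t\ge k$, the set maintained by Algorithm 1 satisfies $R(S)\le(3+\sqrt5)R_k^*$.*

*Proof.* Assume $R(S)>0$, and let $v$ be a point with $d(v,S)=R(S)$. Theorem 2 gives $div(S)\ge R(S)/\varphi^2$. Hence the $k+1$ points of $S\cup\{v\}$ have mutual distances at least $R(S)/\varphi^2$. In any solution with $k$ centers, two of them share a nearest center. Therefore $R(S)/\varphi^2\le2R_k^*$. ∎

Algorithm 1 is deterministic and exchanges at most one center per insertion. Corollary 2 thus replaces 6 by $3+\sqrt5$ in the insertion-only theorem of [6]. (For $k=1$, keeping the first point gives the factor 2.) The same $k$ points approximate both objectives at all times.

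## 6 Conclusion

The factor 8 of ICT Basic was known as the exact performance of one data structure. We have shown that it is the best possible for any deterministic ranking that never reorders old items. If only the return of discarded items is forbidden and $k$ is fixed, then $3+\sqrt5$ is achievable under insertions, for both diversification and $k$-center clustering.

We have not determined the best factor for deterministic preemptive diversification. As $k$ grows, our bounds place it between 3 and $3+\sqrt5$. Our lower bounds also adapt to the algorithm, and Theorem 1 uses trees of large degree. They leave open the best factors for randomized rankings against a fixed stream, and for Euclidean data.

## A Incremental Insertion and Proof of Proposition 1

Give $v_1$ the level $+\infty$, and let $C_i$ be the set of current points of level at least $i$. A new point $v$ receives the permanent level
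$$\ell(v)=\min\{i\in\mathbb Z: d(v,C_i)\le2^i\}-1.$$
The minimum exists because every layer contains $v_1$ and $v$ differs from all earlier points. At the time of insertion, $d(v,C_i)>2^i$ for all $i\le\ell(v)$, and $d(v,C_{\ell(v)+1})\le2^{\ell(v)+1}$. Separation and covering are therefore preserved. Levels never change, so sorting by decreasing level and then by arrival time is stable.

Let the point in position $k\ge2$ have level $i$. Then $T_k\subseteq C_i$, so $div(T_k)>2^i$. The layer $C_{i+1}$ has fewer than $k$ points and covers the pool within $\sum_{j\le i+1}2^j=2^{i+2}$. By (1), $d_k^*\le2^{i+3}<8\,div(T_k)$. ∎

## B Proof of Theorem 1

A *tree stream* starts with a root. Every later point is attached as a leaf to an earlier point by an edge of positive length, and distances are path lengths. We count a point among its own descendants.

Suppose that the theorem fails for some stable ranking. Then on every tree stream, at every time $t$,
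$$div(T_k)\ge d^*_{f(k)}(V_t)/\alpha\qquad\text{whenever }k\ge k_0\text{ and }f(k)\le t. \tag{3}$$
Fix $\gamma$ with $\alpha/2<\gamma<4$.

### B.1 Certified Prefixes

For $k\ge k_0$ and $r>0$, call $(k,r)$ *certified* if the current pool contains $f(k)$ points with mutual distances at least $2\gamma r$. A certified pair remains certified. By (3), from then on
$$div(T_k)\ge2\gamma r/\alpha>r. \tag{4}$$

**Lemma 1.** *Let $(k,r)$ be certified and let $p\in T_{k-1}$. If a new leaf is attached to $p$ at distance $r$, then the first $k$ positions of the ranking do not change.*

*Proof.* By stability, $p$ moves down by at most one position, so it stays in $T_k$. By (4), the new leaf cannot also be in $T_k$. It is therefore inserted behind position $k$. ∎

Call a number $F\ge0$ *reachable* if the following holds after every tree stream, for every certified pair $(k,r)$ and every $p\in T_{k-1}$:

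> The stream can be continued by finitely many descendants of $p$, without any change in the first $k$ positions, so that $p$ has a descendant at distance at least $Fr$.

The number 0 is reachable by the empty continuation. If $F$ is reachable, then so is every number in $[0,F]$.

### B.2 Increasing the Reach

**Lemma 2.** *If $F$ is reachable, then $1+F/\gamma+\dots+(F/\gamma)^J$ is reachable for every integer $J\ge0$.*

*Proof.* Consider a tree stream with $n$ points, a certified pair $(k,r)$ and a point $p\in T_{k-1}$. Note that $n\ge f(k)\ge k\ge k_0$. Define lengths by
$$L_0=r,\qquad L_{i+1}=r+FL_i/\gamma.$$
We must produce a descendant of $p$ at distance at least $L_J=r(1+F/\gamma+\dots+(F/\gamma)^J)$.

Set $m_J=1$ and, for $i=J-1,\dots,0$, define
$$K_i=n+m_{i+1}+1,\qquad m_i=f(K_i).$$
Since $m_i\ge K_i>m_{i+1}$, both sequences decrease in $i$. Moreover, every $K_i$ exceeds $n$, and hence exceeds $k$.

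Attach $m_0$ new leaves to $p$, each at distance $r$. By repeated use of Lemma 1, the first $k$ positions do not change. Name these leaves $z_1,\dots,z_{m_0}$ in the order in which they are now ranked, and call the present ranking $\Pi$. There are only $n$ other points, so
$$z_s\text{ has position at most }n+s\text{ in }\Pi. \tag{5}$$

We perform rounds $i=0,\dots,J-1$. Round $i$ will leave the first $K_i$ positions unchanged. We maintain the following invariant after $i$ rounds:

> Each of $z_1,\dots,z_{m_i}$ has a descendant at distance at least $L_i$ from $p$.

For $i=0$, the leaves themselves are such descendants.

Assume the invariant for some $i<J$. Paths between descendants of different $z_s$ pass through $p$. Thus the pool contains $m_i=f(K_i)$ points with mutual distances at least $2L_i$, and $(K_i,L_i/\gamma)$ is certified.

Every earlier round preserved at least the first $K_i$ positions, so these positions are still as in $\Pi$. By (5), the points $z_1,\dots,z_{m_{i+1}}$ lie in the first $n+m_{i+1}=K_i-1$ positions. Apply the reachability of $F$ to each of them in turn, with the pair $(K_i,L_i/\gamma)$. No application changes the first $K_i$ positions, so the hypothesis of the next application remains true. Afterwards, each of these points has a descendant whose distance from $p$ is at least $r+FL_i/\gamma=L_{i+1}$. This completes the round.

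After $J$ rounds, $p$ has a descendant at distance at least $L_J$. We added finitely many points, all of them descendants of $p$. Since $K_i>k$ for all $i$, the first $k$ positions never changed. ∎

**Lemma 3.** *Every $F\ge0$ is reachable.*

*Proof.* Let $F^*$ be the supremum of the reachable numbers. Lemma 2 gives $F^*\ge1$. Suppose that $F^*$ is finite. For $0\le F<F^*$, Lemma 2 gives $\sum_{i\ge0}(F/\gamma)^i\le F^*$. Hence $F<\gamma$ and $1\le F^*(1-F/\gamma)$. Letting $F$ tend to $F^*$, we obtain
$$1\le F^*\left(1-\frac{F^*}{\gamma}\right)\le\frac\gamma4<1,$$
a contradiction. ∎

### B.3 The Final Stream

Start with a root and $f(k_0)$ leaves at distance 1 from it. Then $(k_0,1/\gamma)$ is certified, and $div(T_{k_0})\le2$. Let $p$ be the first point of the ranking. It lies in $T_{k_0-1}$ because $k_0\ge2$.

Apply Lemma 3 repeatedly to $p$, with sufficiently large values of $F$. Without changing $T_{k_0}$, we obtain points $q_1,\dots,q_{f(k_0)}$ with $d(p,q_{i+1})\ge d(p,q_i)+16$. By the triangle inequality, their mutual distances are at least 16. Now (3) gives $div(T_{k_0})\ge16/\alpha>2$, a contradiction. ∎

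## C Proof of Theorem 2

We use the following starting condition for a phase with scale $\lambda$.

**(H)** At the start of the phase, $S=\{s_1,\dots,s_k\}$ covers all points seen so far within $\varphi\lambda$.

It holds in the first phase, when $S$ is the whole pool. Fix a phase in which (H) holds, and call the points seen up to its start *old*. For each point rejected during the phase, fix one selected point that rejected it in line 4.

### C.1 Covering by the Anchors

We claim that throughout the phase, including the moment when its last spare is evicted,
$$\text{the anchors cover all points seen so far within }\varphi^3\lambda. \tag{6}$$

The initial anchors form a prefix $s_1,\dots,s_a$ with $1\le a<k$. By (2), they cover $\{s_1,\dots,s_k\}$ within $g_{a+1}\le\varphi^2\lambda$. No anchor is evicted during the phase.

Every old point is within $\varphi\lambda$ of some $s_i$, by (H). The same holds for every point rejected by a spare, by line 3. All these points are therefore within $\varphi\lambda+\varphi^2\lambda=\varphi^3\lambda$ of an anchor. A point rejected by an anchor is within $\varphi^2\lambda$ of it, and an admitted point is itself an anchor. This proves (6).

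Distinct anchors are more than $\varphi^2\lambda$ apart. For two initial anchors this follows from (2) and line 2, and for all other pairs it follows from the test in line 4. When the phase ends, $S$ consists of anchors, so the next scale satisfies $\lambda'>\varphi^2\lambda$. By (6), $S$ then covers the pool within $\varphi^3\lambda<\varphi\lambda'$. Thus (H) holds in every phase, by induction.

### C.2 Bound on the Diversity

Consider the state after initialization or after an arrival has been fully processed. At least one spare is present, and
$$S=\{s_1,\dots,s_j\}\cup A,$$
where $s_j$ is the remaining spare of largest index and $A$ is the set of points admitted in the current phase. Put $r=\rho(s_j)$. The radii satisfy $\rho(s_1)\ge\dots\ge\rho(s_k)=\lambda$. Hence $\lambda\le r\le\varphi\lambda$, and every member of $S$ has radius at least $r$.

By (2), the points $s_1,\dots,s_j$ have mutual distances at least $g_j\ge r$. In any other pair from $S$, the later point was admitted in this phase while the earlier one was selected. Their distance exceeds the radius of the earlier point. Therefore
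$$div(S)\ge r. \tag{7}$$

### C.3 Covering by $k-1$ Points

We show that $S'=S\setminus\{s_j\}$ covers the pool within $\varphi^2r$.

*Case A: $r=\varphi\lambda$.* The set $S'$ contains all anchors. By (6), it covers the pool within $\varphi^3\lambda=\varphi^2r$.

*Case B: $r<\varphi\lambda$.* Then $r=g_j$. By (2), every $s_i$ is within $r$ of $\{s_1,\dots,s_{j-1}\}\subseteq S'$. A point $v$ of the pool is of one of four kinds.

- If $v$ is old, then (H) gives $d(v,S')\le\varphi\lambda+r\le(\varphi+1)r=\varphi^2r$.
- If $v$ was admitted in this phase, then $v\in S'$.
- If $v$ was rejected in this phase by a member of $S'$, then $d(v,S')\le\varphi^2\lambda\le\varphi^2r$.
- If $v$ was rejected in this phase by some $s_i$ with $i\ge j$, then $d(v,S')\le\rho(s_i)+r\le2r<\varphi^2r$.

By (7), in both cases $S'$ covers the pool within $\varphi^2div(S)$. Since $|S'|=k-1$, inequality (1) gives $d_k^*\le2\varphi^2div(S)=(3+\sqrt5)\,div(S)$.

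Line 4 needs at most $k$ distance evaluations. GMM on $k$ points takes $O(k^2)$ time and $O(k)$ working space. This gives the resource bounds. ∎

## D Proof of Proposition 2

First let $k=8$, and fix $0<\varepsilon<1$. Take the shortest-path metric of the graph with the following edges, where $i\in\{1,2,3\}$ and $j\in\{1,\dots,5\}$.

| Edge | $o\,u$ | $o\,z_i$ | $z_i\,x_i$ | $z_i\,y_i$ | $x_i\,h$ | $o\,w_j$ |
|---|---|---|---|---|---|---|
| Length | $1$ | $2\varphi^2$ | $\varphi^2$ | $\varphi$ | $\varphi^2+\varepsilon$ | $100$ |

For $i\ne i'$, we have
$$d(o,x_i)=3\varphi^2,\quad d(o,h)=4\varphi^2+\varepsilon,\quad d(x_i,x_{i'})=2\varphi^2+2\varepsilon,\quad d(y_i,y_{i'})=4\varphi^2+2\varphi=2\varphi^4.$$

The first eight arrivals are $o,u,x_1,x_2,x_3,z_1,z_2,z_3$. GMM chooses $o$, then the $x_i$ with values above $2\varphi^2$, then the $z_i$ with value $\varphi^2$, and finally $u$ with value 1. Thus $\lambda=1$. The points $o$ and $x_i$ are anchors of radius $\varphi^2$. The $z_i$ are spares of radius $\varphi$, and $u$ is a spare of radius 1.

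Next, $y_1,y_2,y_3$ arrive and are rejected by the $z_i$. Then $h,w_1,w_2,w_3$ arrive. Each lies outside all current balls, so they replace the four spares.

In the second phase, GMM chooses $o$, then $w_1,w_2,w_3$ in some order, then $h$, and finally the $x_i$. The scale is $\varphi^2+\varepsilon$, the $x_i$ are spares, and all radii are below 10. Now $w_4$ and $w_5$ arrive and replace two of the $x_i$.

The selected set still contains $h$ and one $x_i$, so its diversity is at most $\varphi^2+\varepsilon$. The set $\{y_1,y_2,y_3,w_1,\dots,w_5\}$ has diversity $2\varphi^4$. The ratio is at least $2\varphi^4/(\varphi^2+\varepsilon)$, which tends to $3+\sqrt5$ as $\varepsilon\to0$.

For $k>8$, attach $k-8$ further leaves to $o$ at distance 100, and present them immediately after $o$. They are anchors in both phases, do not affect the other decisions, and can be added to the comparison set. ∎

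## E Proof of Theorem 3

Let $D_j=3-(2/3)^j$, so that $D_0=2$ and $D_{j+1}=1+2D_j/3$. Suppose that a selector has approximation factor $\alpha<D_m$. In particular, $\alpha<3$.

### E.1 Initial Stream

The first step is in the style of adversaries for online independent set [8]. Present $k$ points at mutual distance 1. Give each further point distance 1 from the $k$ currently selected points and distance 2 from all other earlier points. Any such assignment of distances 1 and 2 is a metric, and the selected points always have mutual distance 1.

Stop after $k(k+1)$ points, and let $Q$ be the selected set. Every point has at most $k$ earlier points at distance 1. Greedy coloring therefore partitions the pool into $k+1$ classes, each with all mutual distances equal to 2. One class has at least $k$ points, so $d_k^*\ge2=D_0$.

### E.2 Raising the Optimum

From now on, new points are joined to $Q$ by edges, and the metric is extended by shortest paths. A *remote point* is a leaf joined to a fixed point of $Q$ by an edge of length 3. It is at distance at least 3 from every other point.

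Let $n_j=2^{m+1-j}$. After $j$ rounds, where $0\le j\le m$, we maintain the following conditions.

1. The optimum satisfies $d_k^*\ge D_j$.
2. At most $k-n_j$ remote points have been presented, and every other point presented after the initial stream has been rejected.

Both hold for $j=0$. Condition 2 implies that at least $n_j$ points of $Q$ are still selected.

For $j<m$, put $r=D_j/3\ge2/3$, and choose $n_{j+1}=n_j/2$ disjoint pairs of selected points of $Q$. For each pair, present a new point joined to both members by edges of length $r$. Since $2r>1$, no earlier distance changes. If the new point were admitted, at least one member of its pair would remain selected. This would give
$$div(S)\le r=D_j/3<d_k^*/\alpha,$$
contrary to the assumed factor. Hence all these points are rejected.

The pairs are disjoint, and distinct points of $Q$ are at distance 1. The $n_{j+1}$ new points therefore have mutual distance $1+2r=D_{j+1}$. Now present remote points until their total number is $k-n_{j+1}$. Together with the new points, they form a set of size $k$ and diversity at least $D_{j+1}$. This restores both conditions.

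After $m$ rounds, at least $n_m=2$ points of $Q$ remain selected. Thus $div(S)\le1$, while $d_k^*\ge D_m>\alpha$. This contradiction proves the theorem. ∎
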